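\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gl}{\underline{\gamma}}

\begin{document}

\title{Subsampled Spectral Gradient Methods Converge under Smoothness Alone when the Step Lengths Drive the Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral and line search step lengths are computed from the same subsample as the search direction, which biases the stochastic gradient step. For the SLiSeS method, a subsequence of gradients is known to vanish almost surely if the variance is bounded and an angle-type condition holds along the iterates. We remove both hypotheses by letting the observed step lengths govern the change of subsample. The step length formula and the sample size are unchanged. For smooth nonconvex terms that are bounded below, the whole gradient sequence tends to zero, and for two of our three sampling rules it does so in every run. We also obtain the complexity $O(\varepsilon^{-4})$ of stochastic gradient descent and, up to a factor $\log N$, the complexity $O(N\varepsilon^{-2}+\sqrt N\varepsilon^{-3})$ of random reshuffling. A quadratic example shows that no sampling scheme fixed in advance can guarantee convergence.
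\end{abstract}

\section{Introduction}

This paper deals with the finite-sum problem
\begin{equation}\label{prb}
\min_{x\in\mathbb{R}^n} f(x):=\frac1N\sum_{j=1}^N f_j(x),
\end{equation}
whose terms are smooth and bounded below, but need not be convex. In applications to learning, $N$ is large and each iteration can afford only a few terms \cite{bcn}.

Fix subsamples $G_1,\dots,G_M\subseteq\{1,\dots,N\}$ of size $S$ such that all indices belong to the same number of them. One can take all subsets of size $S$, or the $N$ cyclic intervals of length $S$, or, if $S$ divides $N$, a partition with $M=N/S$. Setting $\phi_i=\frac1S\sum_{j\in G_i}f_j$, we have $f=\frac1M\sum_i\phi_i$. The methods considered here have the form
\begin{equation}\label{sg}
x_{k+1}=x_k-\lambda_k g_k,\qquad g_k=\nabla\phi_{i_k}(x_k).
\end{equation}

It is attractive to compute $\lambda_k$ by the spectral formula of Barzilai and Borwein \cite{bb,tmdq} or by a line search \cite{sls}. The SLiSeS method of Bellavia, Kreji\'c, Krklec Jerinki\'c and Raydan \cite{slises} does both. It works with each subsample for $m$ iterations and damps the safeguarded spectral coefficient by $1/k$. Its main convergence result \cite[Theorem 3.2]{slises} is that $\liminf_k\|\nabla f(x_k)\|=0$ almost surely (a.s.) under uniform sampling. That theorem requires twice differentiable terms, bounded variance, and the inequality
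\begin{equation}\label{old}
\E\big[(\nabla f(x_k)^Tg_k)_+\,\big|\,\text{past}\big]\le\frac{\theta}{M}\|\nabla f(x_k)\|^2+\frac{C}{Mk^{\delta}},\qquad \theta\le M,\quad 0<\delta<1,
\end{equation}
whenever a subsample is drawn. Here $X_\pm=\max\{\pm X,0\}$. Condition \eqref{old} restricts the trajectory, and it can fail for two univariate quadratics. The variant in \cite{slises} that avoids it makes the spectral step lengths summable and draws its convergence from interleaved predetermined steps. No rate is given for either version.

The difficulty is that $\lambda_k$ depends on $i_k$, so that subsamples producing long steps are overweighted. Orvieto, Lacoste-Julien and Loizou \cite{decsps} showed for Polyak steps that damping does not remove this bias. Earlier analyses get around it in several ways. Some assume interpolation or strong growth \cite{sls,lp}. Some force the step lengths to be monotone \cite{decsps,js}; for nonconvex problems with bounded iterates, Wu \cite{wu} reports $O(\varepsilon^{-4})$ iterations to reach gradient norm $\varepsilon$ in this way. Others take the step length from previous subsamples \cite{castera}, or let the sample grow \cite{add}. Recently, Zhang, Shi and Gu \cite{zsg} proved a.s. best-iterate convergence without interpolation. Their upper safeguard tends to zero, so their step lengths are eventually predetermined.

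Our contribution is to cancel the bias through the sampling alone. The step lengths may then depend on the current subsample in any way within the damped safeguards, whose ratio is arbitrary. Every computed step is taken, and the sampling requires no function or gradient evaluations. We give three rules, called IND, LU and RR. Assuming only that the terms are bounded below and have Lipschitz gradients, we prove that $\nabla f(x_k)\to0$. This holds a.s. for IND (Theorem \ref{Tind}), and in every run for LU and RR (Theorem \ref{Tbal}). The respective iteration complexities (Theorem \ref{Tcomp}) are
\[
O(\varepsilon^{-4}),\qquad O(M\varepsilon^{-3}),\qquad O\big((1+\log M)(M\varepsilon^{-2}+\sqrt M\varepsilon^{-3})\big).
\]
Apart from the logarithm, and from a constant factor given by $m$ and the safeguards, these are the bounds known for \emph{predetermined} step lengths under independent sampling \cite{gl,kr}, cyclic sampling and random reshuffling \cite{mkr}. We know of no earlier guarantee of this kind for step lengths that depend freely on the current subsample. Variance-reduced methods have a better dependence on $\varepsilon$ \cite{spider}, but they are not of the form \eqref{sg}.

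Several ingredients have precedents. Unequal weighting is known in federated learning as objective inconsistency, and is corrected there by rescaling the updates \cite{fednova,mmr}. Rule IND can be viewed as a discrete counterpart, for arbitrary adaptive steps, of the randomly switched gradient flow of Latz \cite{latz}. The bookkeeping in LU and RR comes from fair queueing and deficit round robin \cite{dks,sv}. The shifted iterates of Section 3.2 are in the spirit of error feedback \cite{sk}, and the cubic summability condition used there is familiar from reshuffling with predetermined steps \cite{lmq}.

Section 2 presents the algorithm and the sampling rules, and Section 3 contains their analysis. Section 4 shows on a quadratic problem that feedback to the sampling is necessary. Section 5 concludes.

\section{The sampling framework}

Algorithm 1 is the method of \cite{slises}, written with a general damping sequence $\{a_k\}$. The original choice corresponds to $a_k=1/\max\{k,1\}$.

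\medskip
\noindent{\bf Algorithm 1: SLiSeS}
\begin{itemize}
\item[S0] Take $x_0$, $\eta\in(0,1)$, $m\in\mathbb N$, $0<\gamma_{\min}\le1\le\gamma_{\max}$, a summable sequence $\nu_k\ge0$, and a nonincreasing sequence $a_k>0$ with $\sum_ka_k=\infty$. Let $k=0$.
\item[S1] If $m$ divides $k$, obtain $i_k$ from the sampling rule. Otherwise let $i_k=i_{k-1}$.
\item[S2] Let $g_k=\nabla\phi_{i_k}(x_k)$.
\item[S3] If $m>1$ and $m$ divides $k$, let $c_k=1/\|g_k\|$. Otherwise let
\[
c_k=\frac{\|x_k-x_{k-1}\|^2}{(x_k-x_{k-1})^T(g_k-g_{k-1})}.
\]
An undefined value is replaced by $1$.
\item[S4] Let $\gamma_k=a_k\min\{\gamma_{\max},\max\{\gamma_{\min},c_k\}\}$.
\item[S5] Starting from $\alpha_k=1$, multiply $\alpha_k$ by factors in $[0.1,0.9]$ until
\[
\phi_{i_k}(x_k-\alpha_k\gamma_kg_k)\le\phi_{i_k}(x_k)-\eta\alpha_k\gamma_k\|g_k\|^2+\nu_k .
\]
\item[S6] Let $\lambda_k=\alpha_k\gamma_k$ and $x_{k+1}=x_k-\lambda_kg_k$. Increase $k$ by one and return to S1.
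\end{itemize}

The factors in S5 are chosen by a deterministic procedure, for instance the safeguarded interpolation of \cite[Algorithm 2]{slises}.

A \emph{block} consists of $m$ consecutive iterations starting at a multiple of $m$, and its \emph{length} is the sum of its $\lambda_k$. We group blocks into \emph{stages}. Stage $t$ consists of the iterations $k_t\le k<k_{t+1}$, with $k_0=0$. No block of stage $t$ is longer than
\[
h_t:=m\gamma_{\max}a_{k_t},
\]
and we put $h_{-1}=h_0$. The next procedure decides how many consecutive blocks a subsample receives.

\medskip
\noindent{\bf Algorithm 2: Release$(i,\bar\ell,h,\kappa)$}
\begin{itemize}
\item[S0] The input is an index $i$, a threshold $\bar\ell\ge0$, an upper bound $h$ on the block lengths, and a cap $\kappa\in[1,\infty]$. Let $\ell=r=0$.
\item[S1] Perform the next block of Algorithm 1 on $G_i$ and add its length to $\ell$.
\item[S2] Toss a coin with success probability $((\ell-\bar\ell)_+-r)/h$. Then set $r=(\ell-\bar\ell)_+$.
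\item[S3] If the toss succeeded or $r>(\kappa-1)h$, return the excess $r$. Otherwise go to S1.
\end{itemize}

We consider four sampling rules, the first of which is that of \cite{slises}. All draws and tosses use fresh random numbers.
\begin{description}
\item[UNI (uniform).] Stage $t$ is a single block on a uniformly drawn subsample.
\item[IND (independent, with release).] Stage $t$ draws $i$ uniformly and calls Release$(i,0,h_t,\infty)$. Thus, after a block of length $w$, a new subsample is drawn with probability $w/h_t$.
\item[LU (least used).] Let $w_i$ be the total length of all earlier blocks on $G_i$. The next block is given to a subsample with the smallest $w_i$.
\item[RR (reshuffled, with release).] Let $\kappa=1+\frac12\ln M$ and $r_{0,i}=0$. Stage $t$ sets $q_t=2\kappa h_{t-1}$ and goes through $i=1,\dots,M$ in a uniformly random order, computing
\[
r_{t+1,i}=\text{Release}(i,\,q_t-r_{t,i},\,h_t,\,\kappa).
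\]
\end{description}

Three remarks explain these choices.
\begin{itemize}
\item Under IND, the expected total length spent on the drawn subsample is exactly $h_t$, whatever its step lengths are. No information on past subsamples is stored.
\item Rule LU keeps the totals $w_i$ nearly equal. It stores $M$ scalars and has no parameters.
\item Under LU, the $M$ remaining imbalances may add up coherently. Under RR, the coin makes their means almost equal, so they cancel like independent errors. This is where the factor $\sqrt M$ is gained.
\end{itemize}

\section{Convergence analysis}

We begin with estimates common to all rules. Section 3.1 treats the rules that draw uniformly, and Section 3.2 treats LU and RR. Complexity bounds follow in Section 3.3, and rates under the Polyak--\L ojasiewicz (P-L) condition in Section 3.4. There is one standing assumption.

\begin{ass}[\bf A1]
Each $f_j$ is bounded below and differentiable, and $\nabla f_j$ is $L$-Lipschitz continuous.
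\end{ass}

Write
\[
F=f-\inf f,\qquad e_i=\nabla\phi_i-\nabla f,\qquad v=\frac1M\sum_i\|e_i\|^2 .
\]
Any function $\phi$ that is bounded below and has an $L$-Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2L(\phi-\inf\phi)$. As observed in \cite{kr}, this yields
\begin{equation}\label{var}
\|\nabla f(x)\|^2\le2LF(x),\qquad v(x)\le AF(x)+\sigma^2,
\end{equation}
with $A=2L$ and $\sigma^2=2L(\inf f-\frac1M\sum_i\inf\phi_i)$. Below, $(A,\sigma)$ may be any nonnegative pair for which \eqref{var} holds; bounded variance is the case $A=0$. Since centering does not increase a mean square,
\begin{equation}\label{elip}
\frac1M\sum_i\|e_i(x)-e_i(x')\|^2\le L^2\|x-x'\|^2 .
\end{equation}

\begin{lemma}\label{Lstep}
Under A1, step S5 terminates and
\begin{equation}\label{step}
\gl\,a_k\le\lambda_k\le\gamma_{\max}a_k,\qquad \gl:=\min\Big\{\gamma_{\min},\frac{1-\eta}{5La_0}\Big\}.
\end{equation}
If $a_k\to0$, then $\alpha_k=1$ from some deterministic index on.
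\end{lemma}

\begin{proof}
By the descent lemma, the test in S5 is passed whenever $\alpha_k\gamma_k\le2(1-\eta)/L$. Hence either $\lambda_k=\gamma_k$ or $\lambda_k\ge(1-\eta)/(5L)$. All the claims follow.
\end{proof}

Sections 3.1--3.3 use only \eqref{step} and the fact that $\lambda_k$ is determined by $i_k$ and the preceding history. They therefore cover other step lengths too, such as safeguarded and damped Polyak steps.

\begin{lemma}\label{Lrel}
Let A1 hold, and condition on everything that precedes a call of Algorithm 2.
\begin{itemize}
\item[(i)] If $\bar\ell=0$ and $\kappa=\infty$, the call ends a.s. Its total length satisfies $\E\ell=h$ and $\E\ell^p\le p!\,h^p$ for all $p\in\mathbb N$.
\item[(ii)] If $\kappa<\infty$, the call always ends, with $r=\ell-\bar\ell\in(0,\kappa h]$. Moreover $|\E r-h|\le h\exp(1-\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $o_j$ be the value that $r$ would have after $j$ blocks if the call were never stopped. These numbers are deterministic under the conditioning. They satisfy $o_0=0$ and $0\le o_j-o_{j-1}\le h$, and $o_j\to\infty$ by \eqref{step}. The first $j$ tosses fail with probability
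\[
\Pi_j=\prod_{l=1}^j\Big(1-\frac{o_l-o_{l-1}}h\Big)\le\exp(-o_j/h).
\]
Let $J$ be the first $j$ with $o_j>(\kappa-1)h$. If $\kappa=\infty$, put $J=\infty$ and $\Pi_\infty=0$. Block $j\le J$ is performed with probability $\Pi_{j-1}$, so
\[
\E r=\sum_{j\le J}\Pi_{j-1}(o_j-o_{j-1})=h\sum_{j\le J}(\Pi_{j-1}-\Pi_j)=h(1-\Pi_J).
\]
For $\kappa<\infty$ we have $o_J\le\kappa h$ and $\Pi_J\le\exp(1-\kappa)$, and the call cannot end while $r=0$. This proves (ii). In case (i), $\Pi_j\to0$ and $r=\ell$, and
\[
\E\ell^p=\sum_j\Pi_{j-1}(o_j^p-o_{j-1}^p)\le ph\sum_j(\Pi_{j-1}-\Pi_j)\,o_j^{p-1}=ph\,\E\ell^{p-1}.
\]
Induction on $p$ completes the proof.
\end{proof}

For stage $t$ we use the notation
\[
y_t=x_{k_t},\qquad u_t=\nabla f(y_t),\qquad \Lambda_t=\sum_{k=k_t}^{k_{t+1}-1}\lambda_k,\qquad R_t=\max_{k_t\le k\le k_{t+1}}\|x_k-y_t\|.
\]
The symbol $\E_t$ denotes expectation conditional on everything before stage $t$. For $k_t\le k\le k_{t+1}$, A1 gives
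\begin{equation}\label{frozen}
\Big\|x_k-y_t+\sum_{j=k_t}^{k-1}\lambda_j\nabla\phi_{i_j}(y_t)\Big\|\le L\sum_{j=k_t}^{k-1}\lambda_j\|x_j-y_t\|\le L\Lambda_tR_t .
\end{equation}
The first inequality and the discrete Gronwall lemma imply
\begin{equation}\label{drift}
R_t\le\exp(L\Lambda_t)\max_{k_t\le k\le k_{t+1}}\Big\|\sum_{j=k_t}^{k-1}\lambda_j\nabla\phi_{i_j}(y_t)\Big\| .
\end{equation}

The conclusion of our convergence theorems will be
\begin{equation}\label{C}
\{f(x_k)\}\text{ converges},\qquad \sum_ka_k\|\nabla f(x_k)\|^2<\infty,\qquad \lim_{k\to\infty}\|\nabla f(x_k)\|=0 .
\end{equation}
It can be checked at the level of stages.

\begin{lemma}\label{Lclose}
Let A1 hold. Then \eqref{C} holds in every run in which $\{f(y_t)\}$ converges, $\sum_t\Lambda_t^3<\infty$ and $\sum_t\Lambda_t\|u_t\|^2<\infty$.
\end{lemma}

\begin{proof}
By \eqref{var}, the vectors $\nabla\phi_i(y_t)$ are bounded. Thus \eqref{drift} gives $R_t=O(\Lambda_t)\to0$. It follows that $\{f(x_k)\}$ converges and $\{g_k\}$ is bounded. With $\chi_k=\|\nabla f(x_k)\|$,
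\[
\gl\sum_ka_k\chi_k^2\le\sum_k\lambda_k\chi_k^2\le2\sum_t\Lambda_t\big(\|u_t\|^2+L^2R_t^2\big)<\infty .
\]
The rest is a standard argument. For some constant $C$ we have $|\chi_{k+1}-\chi_k|\le C\lambda_k$, and hence
\[
|\chi_{k+1}^3-\chi_k^3|\le6C\lambda_k\chi_k^2+6C^3\lambda_k^3 .
\]
The right-hand side is summable, so $\chi_k$ has a limit. The limit is zero because $\sum_ka_k=\infty$.
\end{proof}

We also need the theorem of Robbins and Siegmund \cite{rs}.

\begin{te}\label{RS}
Let $U_t,\beta_t,\xi_t,\zeta_t$ be finite nonnegative random variables adapted to a filtration $\{\F_t\}$, with
\[
\E[U_{t+1}|\F_t]\le(1+\beta_t)U_t+\xi_t-\zeta_t .
\]
If $\sum_t(\beta_t+\xi_t)<\infty$ a.s., then a.s. $U_t$ has a finite limit and $\sum_t\zeta_t<\infty$.
\end{te}

\subsection{Uniform sampling}

Under UNI and IND, a stage uses a single subsample. Its first gradient $g=g_{k_t}$ satisfies $\E_tg=u_t$ and $\E_t\|g\|^2=\|u_t\|^2+v(y_t)$. By \eqref{drift}, $R_t\le\Lambda_t\exp(L\Lambda_t)\|g\|$. The descent lemma and \eqref{frozen} then give
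\begin{align}
F(y_{t+1})&\le F(y_t)-\Lambda_tu_t^Tg+L\Lambda_tR_t\|u_t\|+\tfrac L2R_t^2\nonumber\\
&\le F(y_t)-\Lambda_tu_t^Tg+L\Lambda_t^2\exp(2L\Lambda_t)\big(\tfrac12\|u_t\|^2+\|g\|^2\big).\label{one}
\end{align}

\subsubsection{A fixed holding time}

We first sharpen the theorem of \cite{slises} for its own sampling rule.

\begin{te}\label{Tuni}
Let A1 hold, let $\sum_ka_k^2<\infty$, and use rule UNI. If
\begin{equation}\label{neg}
\sum_ta_{mt}\,\E_t\big[(u_t^Tg_{mt})_-\big]<\infty\quad\text{a.s.},
\end{equation}
then \eqref{C} holds a.s.
\end{te}

\begin{proof}
Let $X=u_t^Tg_{mt}$. Since $\gl a_{mt}\le\Lambda_t\le h_t\le h_0$, we have $-\Lambda_tX\le-\gl a_{mt}X+h_tX_-$. By \eqref{one} and \eqref{var}, there is a constant $C$ such that
\[
\E_tF(y_{t+1})\le(1+Ch_t^2)F(y_t)+Ch_t^2+h_t\E_tX_--\gl a_{mt}\|u_t\|^2 .
\]
Theorem \ref{RS} and the bound $\Lambda_t\le m\gamma_{\max}a_{mt}$ give the hypotheses of Lemma \ref{Lclose}.
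\end{proof}

Since $\E_tX_-=\E_tX_+-\|u_t\|^2$, condition \eqref{old} gives $\E_tX_-=O(t^{-\delta})$, which implies \eqref{neg} for the damping $1/k$. So Theorem \ref{Tuni} contains \cite[Theorem 3.2]{slises}. It dispenses with bounded variance and second derivatives, and it gives a limit in place of a lower limit. Section 4 shows that \eqref{neg} cannot be dropped under UNI.

\subsubsection{A random holding time}

Under IND the subsamples are still drawn uniformly, but no condition like \eqref{neg} is needed.

\begin{te}\label{Tind}
Let A1 hold, let $\sum_ka_k^2<\infty$, and use rule IND. Then \eqref{C} holds a.s.
\end{te}

\begin{proof}
Suppose that $Lh_t\le1/12$. Condition on the past and on the subsample of stage $t$. By Lemma \ref{Lrel}(i), the mean of $\Lambda_t$ is $h_t$, and the mean of $\Lambda_t^2\exp(2L\Lambda_t)$ is at most
\[
\sum_{j\ge0}\frac{(2L)^j}{j!}(j+2)!\,h_t^{j+2}=\frac{2h_t^2}{(1-2Lh_t)^3}\le4h_t^2 .
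\]
Neither value depends on the subsample. Averaging \eqref{one} over the subsample, we obtain
\begin{align}
\E_tF(y_{t+1})&\le F(y_t)-h_t\|u_t\|^2+4Lh_t^2\big(\tfrac32\|u_t\|^2+v(y_t)\big)\nonumber\\
&\le F(y_t)-\frac{h_t}2\|u_t\|^2+4Lh_t^2\big(AF(y_t)+\sigma^2\big).\label{recind}
\end{align}
Since $h_t\le m\gamma_{\max}a_t$, this holds from a deterministic index on, and $\sum_th_t^2<\infty$. By Theorem \ref{RS}, a.s. $\{f(y_t)\}$ converges and $\sum_th_t\|u_t\|^2<\infty$. Next,
\[
\E_t\big[\Lambda_t^2+\Lambda_t\|u_t\|^2\big]\le2h_t^2+h_t\|u_t\|^2 .
\]
Applying Theorem \ref{RS} to the partial sums of $\sum_t(\Lambda_t^2+\Lambda_t\|u_t\|^2)$ shows that this series converges a.s. Lemma \ref{Lclose} now applies.
\end{proof}

\subsection{Balanced sampling}

We analyze LU and RR together. For LU we put $\kappa=1$ and $q_t=2h_{t-1}$; its stages serve only in the analysis. In both cases $\{q_t\}$ is nonincreasing. Let $\ell_{t,i}$ be the total length spent on $G_i$ in stage $t$.

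\begin{lemma}\label{Lbal}
Let A1 hold. Under RR, and under LU with suitably defined stages, each stage is finite and nonempty, and
\begin{equation}\label{bal}
\ell_{t,i}=q_t+r_{t+1,i}-r_{t,i},\qquad r_{0,i}=0,\qquad 0\le r_{t,i}\le q_t/2 .
\end{equation}
\end{lemma}

\begin{proof}
For RR, this follows by induction from Lemma \ref{Lrel}(ii), since $\kappa h_t=q_{t+1}/2$.

For LU, let $Q_t=\sum_{s=0}^{t-1}q_s$. Let $k_t$ be the first multiple of $m$ at which $\min_iw_i\ge Q_t$, and let $r_{t,i}=w_i-Q_t$ at that moment. Suppose that $r_{t,i}\le q_t/2$ for all $i$. Then stage $t$ starts with all $w_i<Q_{t+1}$. As long as it lasts, blocks go only to subsamples with $w_i<Q_{t+1}$. Hence all $w_i$ stay below $Q_{t+1}+h_t$. The stage must end, because $\sum_k\lambda_k=\infty$, and then $0\le r_{t+1,i}\le h_t=q_{t+1}/2$. The identity in \eqref{bal} follows from the definition of $r_{t,i}$.
\end{proof}

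Put $\tau_t=Mq_t$. By \eqref{bal},
\[
q_t/2\le\ell_{t,i}\le3q_t/2,\qquad \tau_t/2\le\Lambda_t\le3\tau_t/2 .
\]
The imbalance within one stage can be comparable to $q_t$, so a stage need not approximate a gradient step. The imbalances do telescope, and we absorb them in a shifted iterate. Define
\[
b_t=\sum_ir_{t,i}e_i(y_t),\qquad \hat b_t=\sum_ir_{t+1,i}e_i(y_t),\qquad z_t=y_t+b_t,
\]
\[
Z_t=\max_{k_t\le k\le k_{t+1}}\Big\|\sum_{j=k_t}^{k-1}\lambda_je_{i_j}(y_t)\Big\| .
\]
The Cauchy--Schwarz inequality and \eqref{elip} give
\begin{equation}\label{crude}
\|b_t\|\le\tfrac12\tau_t\sqrt{v(y_t)},\qquad Z_t\le\tfrac32\tau_t\sqrt{v(y_t)},\qquad \|b_{t+1}-\hat b_t\|\le\tfrac12L\tau_tR_t .
\end{equation}

\begin{lemma}\label{Ldesc}
Let A1 and \eqref{bal} hold, and let $L\tau_t\le1/100$. Then
\begin{gather}
R_t^2\le18\tau_t^2\|u_t\|^2+8Z_t^2,\qquad v(y_t)\le2\big(AF(z_t)+\sigma^2\big),\label{Rv}\\
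F(z_{t+1})\le F(z_t)-\frac{\Lambda_t}2\|\nabla f(z_t)\|^2+\Lambda_tL^2\big(\|b_t\|^2+16R_t^2\big),\label{descA}\\
F(z_{t+1})\le F(z_t)-\frac{\tau_t}{16}\|u_t\|^2+\tau_tL^2\big(3\|b_t\|^2+192Z_t^2\big).\label{descB}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{drift}, $R_t\le2(\Lambda_t\|u_t\|+Z_t)\le3\tau_t\|u_t\|+2Z_t$. By \eqref{elip}, the function $\sqrt v$ is $L$-Lipschitz, so \eqref{crude} gives
\[
\sqrt{v(y_t)}\le\sqrt{v(z_t)}+\tfrac12L\tau_t\sqrt{v(y_t)} .
\]
These two estimates and \eqref{var} prove \eqref{Rv}.

Since $\sum_ie_i=0$, identity \eqref{bal} implies
\[
\sum_i\ell_{t,i}\nabla\phi_i(y_t)=\Lambda_tu_t+\hat b_t-b_t .
\]
Combining this with \eqref{frozen} and \eqref{crude}, we get
\[
\|z_{t+1}-z_t+\Lambda_tu_t\|\le L\Lambda_tR_t+\|b_{t+1}-\hat b_t\|\le2L\tau_tR_t\le4L\Lambda_tR_t .
\]
Thus $z_{t+1}=z_t-\Lambda_td$ for a vector $d$ with $\|d-\nabla f(z_t)\|\le L\|b_t\|+4LR_t$. As $L\Lambda_t\le1$, the descent lemma yields
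\[
F(z_{t+1})\le F(z_t)-\frac{\Lambda_t}2\|\nabla f(z_t)\|^2+\frac{\Lambda_t}2\|d-\nabla f(z_t)\|^2,
\]
which proves \eqref{descA}. Inserting $\|\nabla f(z_t)\|^2\ge\frac12\|u_t\|^2-L^2\|b_t\|^2$ and the bounds on $\Lambda_t$ gives
\[
F(z_{t+1})\le F(z_t)-\frac{\tau_t}8\|u_t\|^2+\tau_tL^2\big(3\|b_t\|^2+24R_t^2\big).
\]
Now \eqref{descB} follows from \eqref{Rv}, because $24\cdot18\,L^2\tau_t^2\le1/16$.
\end{proof}

\begin{te}\label{Tbal}
Let A1 hold, let $\sum_ka_k^3<\infty$, and use rule LU or RR. Then \eqref{C} holds in every run.
\end{te}

\begin{proof}
For $t\ge1$ we have $\tau_t\le2\kappa Mm\gamma_{\max}a_{t-1}$. Hence $\sum_t\tau_t^3<\infty$, and eventually $L\tau_t\le1/100$. Whenever the latter holds, \eqref{crude}, \eqref{Rv} and \eqref{descB} give
\begin{equation}\label{recbal}
F(z_{t+1})\le F(z_t)-\frac{\tau_t}{16}\|u_t\|^2+900L^2\tau_t^3\big(AF(z_t)+\sigma^2\big).
\end{equation}
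Fix a run and apply Theorem \ref{RS} to these numerical sequences. It shows that $\{F(z_t)\}$ converges and $\sum_t\tau_t\|u_t\|^2<\infty$. By \eqref{var} and \eqref{Rv}, $\nabla f(z_t)$ and $v(y_t)$ are bounded. Therefore $b_t\to0$, and $\{f(y_t)\}$ converges. Since $\Lambda_t\le3\tau_t/2$, Lemma \ref{Lclose} applies.
\end{proof}

The theorem covers the original damping $1/k$. For the damping $k^{-p}$ with $1/3<p<1$, it gives $\min_{k\le K}\|\nabla f(x_k)\|^2=O(K^{p-1})$ in every run, with no problem constants used by the algorithm.

For RR, the first two bounds in \eqref{crude} improve by a factor of order $\sqrt M$ in mean square, in the following sense.

\begin{lemma}\label{Lrr}
Let A1 hold and use rule RR. Then
\[
\E_t\|\hat b_t\|^2\le\frac{\tau_t^2}{M}v(y_t),\qquad \E_tZ_t^2\le2\|b_t\|^2+55\,\frac{\tau_t^2}{M}v(y_t).
\]
\end{lemma}

\begin{proof}
For $M=1$ all these quantities vanish, so let $M\ge2$. Write $q=q_t$, $h=h_t$ and $e_i=e_i(y_t)$, and note that $h\le q/2$. Put
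\[
B^2=q^2\sum_i\|e_i\|^2=\frac{\tau_t^2}{M}v(y_t).
\]
Let $\pi$ be the order used in stage $t$, and let $Y_p=\sum_{j\le p}\ell_{t,\pi(j)}e_{\pi(j)}$. During the $p$-th call, the sums that define $Z_t$ move along the segment from $Y_{p-1}$ to $Y_p$. Hence $Z_t=\max_p\|Y_p\|$.

The vectors $\xi_i=(q+h-r_{t,i})e_i$ are known before the stage starts, and $\sum_i\xi_i=-b_t$. By \eqref{bal},
\begin{equation}\label{split}
Y_p=-\frac pMb_t+X_p+D_p,
\end{equation}
where
\[
X_p=\sum_{j\le p}\Big(\xi_{\pi(j)}+\frac{b_t}M\Big),\qquad D_p=\sum_{j\le p}(r_{t+1,\pi(j)}-h)e_{\pi(j)} .
\]

We first bound $D_p$. Let $\bar r_j$ be the mean of $r_{t+1,\pi(j)}$, conditional on $\pi$ and on everything before the $j$-th call. Lemma \ref{Lrel}(ii) and the choice of $\kappa$ give $|\bar r_j-h|\le q/(2\sqrt M)$. Thus
\[
\sum_j|\bar r_j-h|\,\|e_{\pi(j)}\|\le B/2 .
\]
Given $\pi$, the sums $\sum_{j\le p}(r_{t+1,\pi(j)}-\bar r_j)e_{\pi(j)}$ form a martingale. Each excess lies in $[0,q/2]$, so its conditional variance is at most $q^2/16$. By Doob's inequality, the largest squared norm of this martingale has mean at most $B^2/4$. Minkowski's inequality now gives
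\[
\E_t\max_p\|D_p\|^2\le B^2 .
\]
Since $\hat b_t=D_M$, the first claim is proved.

Next, $X_p$ is a sum of $p$ centered vectors drawn without replacement, and
\[
V:=\sum_i\|\xi_i+b_t/M\|^2\le\sum_i\|\xi_i\|^2\le\tfrac94B^2 .
\]
After $p$ draws, the remaining vectors have mean $-X_p/(M-p)$. Hence $X_p/(M-p)$, $0\le p<M$, is a martingale. The variance formula for sampling without replacement gives $\E_t\|X_p\|^2=p(M-p)V/(M(M-1))$. With $J=\lfloor M/2\rfloor$, Doob's inequality yields
\[
\E_t\max_{1\le p\le J}\|X_p\|^2\le\frac{4(M-1)^2}{(M-J)^2}\,\E_t\|X_J\|^2\le4V .
\]
For $p>J$, the vector $-X_p$ is the sum of the last $M-p\le J$ terms. Reversing $\pi$ gives the same bound for these $p$. So $\E_t\max_p\|X_p\|^2\le18B^2$. Finally, \eqref{split} implies
\[
(\E_tZ_t^2)^{1/2}\le\|b_t\|+(\sqrt{18}+1)B,
\]
and $2(\sqrt{18}+1)^2<55$.
\end{proof}

\subsection{Complexity}

Let $\Delta=F(x_0)$, $\bar\sigma^2=\sigma^2+A\Delta$ and $\rho=\gamma_{\max}/\gl$. We take $0<\varepsilon\le\sqrt{2L\Delta}$, since otherwise $\|\nabla f(x_0)\|<\varepsilon$. As in \cite{kr,mkr}, the damping is now a constant $a_k\equiv a$ that depends on $\varepsilon$. Then $h=m\gamma_{\max}a$ and $\tau=2\kappa Mh$ are constant as well. With the convention $1/0=\infty$, we choose $a$ so that
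\begin{equation}\label{tune}
\begin{aligned}
Lh&=\min\{1/12,\ \varepsilon^2/(96\bar\sigma^2)\}&&\text{for IND},\\
L\tau&=\min\{1/100,\ \varepsilon/(420\bar\sigma)\}&&\text{for LU},\\
L\tau&=\min\{1/100,\ \sqrt M\varepsilon/(2200\bar\sigma)\}&&\text{for RR}.
\end{aligned}
\end{equation}
In each case $Lh\le1/12$. Hence $\rho=\gamma_{\max}/\gamma_{\min}$ if $\eta\le1/2$.

\begin{te}\label{Tcomp}
Let A1 and \eqref{tune} hold. For each of the three rules there is a deterministic $T$ such that
\[
\frac1T\sum_{t<T}\E\|\nabla f(x_{k_t})\|^2\le\varepsilon^2 .
\]
For an absolute constant $C$, the number $k_T$ of iterations in these stages satisfies
\begin{align*}
\E k_T&\le Cm\rho\,L\Delta\Big(\frac1{\varepsilon^2}+\frac{\bar\sigma^2}{\varepsilon^4}\Big)&&\text{for IND},\\
k_T&\le Cm\rho\,L\Delta\Big(\frac M{\varepsilon^2}+\frac{M\bar\sigma}{\varepsilon^3}\Big)&&\text{for LU},\\
k_T&\le Cm\rho\,(1+\ln M)\,L\Delta\Big(\frac M{\varepsilon^2}+\frac{\sqrt M\bar\sigma}{\varepsilon^3}\Big)&&\text{for RR}.
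\end{align*}
For LU, the gradient bound holds without the expectation.
\end{te}

\begin{proof}
For each rule we find $U_t\ge0$, with $U_0=\Delta$, such that
\begin{equation}\label{gen}
\E_tU_{t+1}\le U_t-\omega\|u_t\|^2+\beta(AU_t+\sigma^2).
\end{equation}
For IND this is \eqref{recind}, with $U_t=F(y_t)$, $\omega=h/2$ and $\beta=4Lh^2$. For LU it is \eqref{recbal}, with $U_t=F(z_t)$, $\omega=\tau/16$ and $\beta=900L^2\tau^3$, and no expectation is needed.

For RR take $U_t=F(z_t)+400\tau L^2\|b_t\|^2$. By \eqref{crude} and \eqref{Rv},
\[
\|b_{t+1}\|^2\le2\|\hat b_t\|^2+L^2\tau^2\big(9\tau^2\|u_t\|^2+4Z_t^2\big).
\]
Together with \eqref{descB} and $L\tau\le1/100$, this gives
\[
U_{t+1}\le F(z_t)-\frac\tau{17}\|u_t\|^2+\tau L^2\big(3\|b_t\|^2+193Z_t^2+800\|\hat b_t\|^2\big).
\]
By Lemma \ref{Lrr}, the last bracket has conditional mean at most $389\|b_t\|^2+11415\,\tau^2v(y_t)/M$. Using \eqref{Rv}, we obtain \eqref{gen} with $\omega=\tau/17$ and $\beta=23000L^2\tau^3/M$.

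In all three cases, \eqref{tune} ensures that $L\omega\le1$ and $12\beta\bar\sigma^2\le\omega\varepsilon^2$. Let $T=\lceil6\Delta/(\omega\varepsilon^2)\rceil$. Since $\varepsilon^2\le2L\Delta$, we have $T\le12\Delta/(\omega\varepsilon^2)$. Therefore $\beta AT\le1$ and $(1+\beta A)^T\le3$. Take expectations in \eqref{gen}, divide by $(1+\beta A)^{t+1}$, and sum over $t<T$. The result is
\[
\frac1T\sum_{t<T}\E\|u_t\|^2\le\frac{3\Delta}{\omega T}+\frac{3\beta\sigma^2}\omega\le\varepsilon^2 .
\]

It remains to count iterations. By \eqref{step}, $\lambda_k\ge h/(m\rho)$. For IND we have $\E\Lambda_t=h$, so $\E k_T\le m\rho T$. For LU and RR we have $\Lambda_t\le3\kappa Mh$, so $k_T\le3\kappa Mm\rho T$. Substituting the bound on $T$ and \eqref{tune} completes the proof.
\end{proof}

Note that IND draws only $T$ subsamples, and $T$ does not depend on $m$ or $\rho$.

\subsection{P-L and strongly convex functions}

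Suppose that, for some $\mu>0$,
\begin{equation}\label{PL}
\|\nabla f(x)\|^2\ge2\mu F(x)\qquad\text{for all }x .
\end{equation}
Then \eqref{C} implies $F(x_k)\to0$ along the whole sequence. Balanced sampling also gives a rate.

\begin{te}\label{TPL}
Let A1 and \eqref{PL} hold, use rule LU or RR, and let $a_k=\max\{k,1\}^{-p}$ with $1/3<p\le1$. If $p<1$, let $s=2p$. If $p=1$, let $0<s\le2$ with $s<\mu\gamma_{\min}$. Then $F(x_k)=O(k^{-s})$ in every run. If $f$ is $\mu$-strongly convex with minimizer $x^*$, then also $\|x_k-x^*\|^2=O(k^{-s})$.
\end{te}

\begin{proof}
Fix a run and consider large $t$. By Lemma \ref{Lstep}, $\lambda_k\ge\gamma_{\min}k^{-p}$ throughout stage $t$, so
\[
\ln\frac{k_{t+1}}{k_t}\le\sum_{k=k_t}^{k_{t+1}-1}\frac1k\le\frac{k_t^{p-1}\Lambda_t}{\gamma_{\min}} .
\]
Since $\Lambda_t\to0$, we get $k_{t+1}/k_t\to1$, and hence $\tau_t=O(k_t^{-p})$. The same estimate and the choice of $s$ provide $\mu'\in(0,\mu)$ with $(k_{t+1}/k_t)^s\le\exp(\mu'\Lambda_t)$.

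By Theorem \ref{Tbal} and \eqref{var}, $u_t$ and $v(y_t)$ are bounded. Thus $\|b_t\|+R_t=O(\tau_t)$ by \eqref{crude} and \eqref{Rv}. From \eqref{descA}, \eqref{PL} and $s\le2p$,
\[
F(z_{t+1})\le\exp(-\mu\Lambda_t)F(z_t)+O(\Lambda_tk_t^{-s}).
\]
Put $\Phi_t=k_t^sF(z_t)$. For large $t$ and some constant $C$,
\[
\Phi_{t+1}\le\big(1-\tfrac12(\mu-\mu')\Lambda_t\big)\Phi_t+C\Lambda_t\le\max\Big\{\Phi_t,\frac{2C}{\mu-\mu'}\Big\}.
\]
So $\{\Phi_t\}$ is bounded. For $k$ in stage $t$, the descent lemma and \eqref{var} give
\[
F(x_k)\le2F(z_t)+L\|x_k-z_t\|^2=O(k^{-s}).
\]
Finally, strong convexity implies $\|x-x^*\|^2\le2F(x)/\mu$.
\end{proof}

\section{A quadratic test problem}

We now examine a problem on which the limit of the method can be determined exactly. Let $n=S=1$ and $N=M=2$, with $G_i=\{i\}$. Assume that $\gamma_{\min}<\gamma_{\max}$, take distinct $d_1,d_2\in[\gamma_{\min},\gamma_{\max}]$, and set
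\begin{equation}\label{ex}
f_1(x)=\frac{(x-d_1)^2}{2d_1},\qquad f_2(x)=\frac{(x+d_2)^2}{2d_2}.
\end{equation}
The only stationary point of $f$ is $0$. Part (i) below is the analogue for SLiSeS of the bias found in \cite{decsps}. Part (ii) covers every sampling scheme that ignores the run, including cyclic sampling and ordinary reshuffling.

\begin{te}\label{Tex}
Apply Algorithm 1 to \eqref{ex} with $m\ge2$, $a_k=1/\max\{k,1\}$ and any $x_0$.
\begin{itemize}
\item[(i)] Under UNI, the variance is uniformly bounded along the iterates, but $x_k$ converges a.s. to a point $\bar x$ with $f'(\bar x)\ne0$.
\item[(ii)] Fix any sequence of subsamples in advance. Then $f'(x_k)\not\to0$ either for \eqref{ex} or for the problem with $d_1$ and $d_2$ exchanged.
\end{itemize}
\end{te}

\begin{proof}
From a deterministic index on, $\alpha_k=1$ and $\lambda_k\le\min\{d_1,d_2\}$. Then $x_{k+1}$ lies between $x_k$ and the minimizer of $f_{i_k}$. There are only finitely many possible histories before that index. Hence the iterates, and with them the variances, are bounded uniformly over all runs.

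Let
\[
\psi(g)=g\min\{\gamma_{\max},\max\{\gamma_{\min},1/|g|\}\},\qquad\psi(0)=0 .
\]
This function is continuous and nondecreasing, and $\psi(\pm1)=\pm1$. In a block on $f_i$, the last $m-1$ spectral coefficients equal $d_i$, unless the gradient is zero and the iterate does not move. With $y_t=x_{mt}$, we therefore have, uniformly over runs,
\begin{equation}\label{exrec}
y_{t+1}=y_t-\frac{H_{i_{mt}}(y_t)}{mt}+O(t^{-2}),\qquad H_i(x)=\psi(f_i'(x))+(m-1)d_if_i'(x).
\end{equation}
Here $H_1(0)=-\vartheta_1$ and $H_2(0)=\vartheta_2$, where $\vartheta_i=1+(m-1)d_i$. Note that $\vartheta_1\ne\vartheta_2$.

(i) Let $H=(H_1+H_2)/2$. The function $H(x)-(m-1)x$ is continuous and nondecreasing, so $H$ has a unique zero $\bar x$. Since $H(0)\ne0$, we have $\bar x\ne0$. By \eqref{exrec},
\[
\E_t(y_{t+1}-\bar x)^2\le(y_t-\bar x)^2-\frac{2(m-1)}{mt}(y_t-\bar x)^2+O(t^{-2}).
\]
By Theorem \ref{RS}, a.s. $(y_t-\bar x)^2$ converges and $\sum_t(y_t-\bar x)^2/t<\infty$. Thus $y_t\to\bar x$. The steps tend to zero, so $x_k\to\bar x$.

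(ii) Suppose that $x_k\to0$. Sum \eqref{exrec} over $1\le t\le T$ and divide by $\sum_{t=1}^T1/t$. The weighted frequency
\[
p_T=\frac{\sum_{t=1}^Tt^{-1}\mathbf 1\{i_{mt}=1\}}{\sum_{t=1}^Tt^{-1}}
\]
then satisfies $-p_T\vartheta_1+(1-p_T)\vartheta_2\to0$. Hence $p_T\to\vartheta_2/(\vartheta_1+\vartheta_2)$. Convergence to $0$ on the exchanged problem would force the same sequence $p_T$ to tend to $\vartheta_1/(\vartheta_1+\vartheta_2)$, which is a different number.
\end{proof}

For instance, take $d_1=1$, $d_2=3$ and the safeguards $10^{\pm8}$ used in \cite{slises}. Then $H(-1)=0$, so under UNI the iterates converge a.s. to $-1$, where $f'=-2/3$. With the same parameters, they converge to the minimizer a.s. under IND, and in every run under LU and RR.

\section{Conclusions}

Under uniform sampling, SLiSeS needs a hypothesis beyond smoothness, and no other sampling scheme fixed in advance removes that need. Once the step lengths determine when the subsample changes, Lipschitz gradients and lower bounds suffice. The whole gradient sequence then vanishes, and the complexity has the same order in $\varepsilon$ as with predetermined steps.

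Some limitations remain. The iteration bounds are proportional to $m\rho$, and the damping \eqref{tune} uses problem constants. Rules IND and RR hold a subsample for many blocks when $\gamma_{\max}$ is far above the coefficients that actually occur. Rule LU does not use $\gamma_{\max}$ and is the natural choice in that case. We have not tested the rules numerically, and we leave open whether the logarithm in the bound for RR can be removed.

\end{document}
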